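\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf A short existence proof for a mean field model of agents with path preferences on a five-link network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagagiolo, Maggistro and Pesenti described the visitors of a heritage city by a mean field game on a five-link network, coupled with a dynamics for the path preferences. They obtained an equilibrium as a limit of fixed points of approximating multi-functions. We give a short, self-contained proof of their theorem, under their hypotheses and their conventions that the preferences stay nonnegative and that the link capacities are not binding. The optimal speed on a link can be read from the derivative of a monotone function, so it is unique at almost every time. The response map is then single valued and continuous, and Schauder's theorem applies to it directly. We also show what remains true when the preferences may change sign.
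\end{abstract}

\section{INTRODUCTION}

Visitors of a crowded city choose their route and their pace according to the congestion they expect, and these choices produce the congestion. Mean field (MF) games \cite{LL,HMC} describe such a feedback when each single agent is negligible. In the model of Bagagiolo, Maggistro and Pesenti \cite{BMP19}, the agents optimize their speed on each link of a network, while their preferences among the paths follow a noisy best response dynamics of the kind studied in \cite{Como}.

Theorem~2 of \cite{BMP19} states that this model has a MF equilibrium. Its proof, sketched there along the lines of \cite{BFMP}, partitions the time interval, builds $\varepsilon$-optimal controls, convexifies them by split functions, applies Kakutani's theorem and finally lets $\varepsilon\to0$.

The later paper \cite{BMP21} is the closest to ours. It already uses a single-valued map and the almost everywhere uniqueness of the optimal arrival time, and this general plan should be credited to it. It treats, however, a modified model: the throughput is strictly positive, the preference equation is different, each path has its own value functions, and the outflows depend on the controls only through their sign. Uniqueness is derived there by comparing the trajectories of different agents, who neither overtake each other nor merge before the final time, with the nonsmooth case referred to the appendix of \cite{BFMP}.

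We prove the theorem for the original five-link model, with the hypotheses of \cite{BMP19} and its conventions on the sign of the preferences and on the capacities, which are spelled out in Section~\ref{sec:model}. Two observations suffice. First, the value function of a link plus the accumulated congestion cost is nondecreasing in time, and its derivative is half the square of every optimal speed. Second, the cost of a path depends on the controls only through the exit time from its first link. We need no approximation, no convexification, no Lipschitz estimate for the value functions and no comparison of trajectories. The first observation is an instance of the envelope theorem \cite{MS}, and deducing uniqueness from the differentiability of the value is a classical device in first order MF games \cite{Car}. No result of \cite{BMP19,BFMP,BMP21} is used.

Section~\ref{sec:model} presents the model and the two observations. Section~\ref{sec:ex} proves the existence theorem. Section~\ref{sec:sign}, which is not needed for that proof, drops the sign convention. Section~\ref{sec:concl} concludes.

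\section{MODEL DESCRIPTION}\label{sec:model}

\subsection{Network characteristics}

The network has an origin $o$, a destination $d$ and two more nodes $v_1,v_2$. Its set of links $\mc E$ consists of
\begin{gather*}
e_1=(o,v_1),\quad e_2=(o,v_2),\quad e_3=(v_1,v_2),\\
e_4=(v_1,d),\quad e_5=(v_2,d).
\end{gather*}
A link $e$ has tail $\nu_e$, head $\kappa_e$ and length $\ell_e>0$. We write $D_e$ for the length of the shortest path to $d$ that begins with $e$. The paths from $o$ to $d$ are
\[
p_1=(e_1,e_4),\quad p_2=(e_2,e_5),\quad p_3=(e_1,e_3,e_5).
\]
The horizon is $T>0$, and $\rho_e(t)$ is the mass on $e$ at time $t$. The vector $\rho$ belongs to $\mc C=C([0,T];\RR^5)$, which carries the uniform topology.

\subsection{Agents' dynamics and costs}

In \cite{BMP19}, an agent who enters $e$ at time $t$ either stays at $\nu_e$ or crosses $e$ at constant speed, and an agent who reaches $d$ does so at time $T$. We encode the choice by the exit time $\tau$, with $\tau=\infty$ for staying. It ranges over the compact set
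\[
I_e=\begin{cases}[0,T]\cup\{\infty\}&\text{if }\kappa_e\ne d,\\ \{T,\infty\}&\text{if }\kappa_e=d,\end{cases}
\]
in which $\infty$ is an isolated point. The cost paid on $e$ is
\begin{equation}\label{eq:cost}
\begin{split}
J_e(t,\tau)={}&\frac{\ell_e^2}{2(\tau-t)^+}+\int_t^{\min\{\tau,T\}}\varphi_e(\rho_e(s))\,ds\\
&+\alpha D_e\,\chi_{\{\tau=\infty\}},
\end{split}
\end{equation}
where $\varphi_e$ is the congestion cost and $\alpha>0$. We set $1/\infty=0$ and $1/0=\infty$, so the impossible choices $\tau\le t$ have infinite cost.

Suppose that an exit time $\tau_e(t)>t$ is chosen for each $e$ and $t$. The speed and the outflow on $e$ are
\begin{equation}\label{eq:flow}
u^e(t)=\frac{\ell_e}{\tau_e(t)-t},\qquad f_e(t)=\frac{\rho_e(t)u^e(t)}{\ell_e}.
\end{equation}
The cost of a path $p$ for a departure at time $t$ is
\begin{equation}\label{eq:path}
J^p(t)=\sum_{e\in p}J_e\big(t^p_e,\tau_e(t^p_e)\big).
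\end{equation}
Here $t^p_e=t$ on the first link, each later link is entered when the previous one is left, and links that are never reached contribute zero.

Let $\lambda(t)$ be the throughput entering at $o$, and fix $\beta,\eta>0$. The path preference vector $z$ solves
\begin{equation}\label{eq:z}
\dot z=\eta\big((\lambda+\dot\lambda)\pi-z\big),\quad
\pi_p=\frac{\exp(-\beta J^p)}{\sum_q\exp(-\beta J^q)},
\end{equation}
with $z(0)=z_0\in\mc S_{\lambda(0)}$, where $\mc S_a=\{z\in\RR^3_+:\sum_pz_p=a\}$. The terms $\lambda\pi$ and $\dot\lambda\pi$ are called $F^{(\beta)}$ and $Q^{(\beta)}$ in \cite{BMP19}. Explicitly,
\begin{equation}\label{eq:zint}
\mathrm e^{\eta t}z(t)=z_0+\eta\int_0^t\mathrm e^{\eta s}\big(\lambda(s)+\dot\lambda(s)\big)\pi(s)\,ds.
\end{equation}
For $z\in\RR^3_+$, put $y_e=\sum_{p\ni e}z_p$ and $Y_e=\sum_{j:\nu_j=\nu_e}y_j$. The fraction of the agents at $\nu_e$ who take $e$ is
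\begin{equation}\label{eq:G}
G_e(z)=\begin{cases}y_e/Y_e&\text{if }Y_e>0,\\ 1/\#\{j:\nu_j=\nu_e\}&\text{if }Y_e=0.\end{cases}
\end{equation}
These fractions sum to one at each node other than $d$. The mass balance is $\dot\rho=H(f,z)$, where
\begin{equation}\label{eq:H}
H_e(f,z)=G_e(z)\Big(\lambda\chi_{\{\nu_e=o\}}+\sum_{j:\kappa_j=\nu_e}f_j\Big)-f_e .
\end{equation}
Solutions of differential equations are absolutely continuous and satisfy them almost everywhere (a.e.).

The hypotheses of \cite{BMP19} are:

(H1) $\lambda\in C^1([0,T])$ and $\lambda\ge0$;

(H2) $\rho(0)=0$;

(H3) each $\varphi_e:[0,\rho_{\max}]\to[0,+\infty[$ is a Lipschitz function of the mass alone.

We put $\Lambda=\max\lambda$ and $M=\int_0^T\lambda\,dt$. Two further conventions are built into the model of \cite{BMP19}. Neither follows from (H1)--(H3), see Remark~\ref{rem:conv}, so we make them explicit.

\emph{Preferences.} Equation \eqref{eq:z} is there taken to keep $z(t)$ in $\mc S_{\lambda(t)}$, and $G$ is defined only on that simplex. We use just the sign condition, in the following form:

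(S) for every bounded measurable cost vector $(J^p)_p$, the solution of \eqref{eq:z} is nonnegative.

By \eqref{eq:zint}, this holds whenever $\lambda+\dot\lambda\ge0$. In particular it holds if $F^{(\beta)}$ and $Q^{(\beta)}$ are nonnegative, as they are declared to be in \cite{BMP19}. More generally, it holds if every component of $z_0$ is at least $\eta\int_0^T\mathrm e^{\eta s}(\lambda+\dot\lambda)^-ds$.

\emph{Capacities.} Bounds $\rho_e\le\rho_{\max}$ and $f_e\le C_e$ are there taken to hold, although no equation enforces them. We extend $\varphi_e$ continuously to $\RR$ by constants, solve the equations without these bounds, and return to them in Remark~\ref{rem:same}.

\begin{Remark}\label{rem:conv}
If $\lambda(0)+\dot\lambda(0)<0$ and a component of $z_0$ vanishes, then that component becomes negative at once, and $G(z)$ is undefined. As for the capacities, let $\varphi_e=0$ and $\alpha D_e<\ell_e^2/(2T)$ for all $e$. Then staying is cheaper than moving, so $\rho_{e_1}(T)+\rho_{e_2}(T)=M$. This exceeds $2\rho_{\max}$ if $\lambda\equiv\rho_{\max}$ and $T=3$.
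\end{Remark}

\subsection{Value functions}

Given $\rho\in\mc C$, define backward from $e_5$ to $e_1$
\begin{equation}\label{eq:V}
V^e(t)=\min_{\tau\in I_e}\Big\{J_e(t,\tau)+\min_{j:\nu_j=\kappa_e}V^j(\tau)\Big\}
\end{equation}
for $t\in[0,T]$. Here $V^j(\infty)=0$, and the inner minimum is $0$ if $\kappa_e=d$. These are formulas (16), (18), (20) and (22) of \cite{BMP19}, through which the equilibrium is defined there. From now on, $\tau_e(t)$ is any minimizer in \eqref{eq:V}. Set
\[
B=\max_e\,(\alpha D_e+T\max\varphi_e),\qquad K=\max_e\,2B/\ell_e^2 .
\]

\begin{Lemma}\label{lem:V}
Assume (H3).
\begin{itemize}
\item[(i)] The minimum in \eqref{eq:V} is attained, $V^e(t)$ is continuous in $(\rho,t)$, $0\le V^e\le B$, and $0\le u^e/\ell_e\le K$.
\item[(ii)] For each $\rho\in\mc C$ and a.e.\ $t$, the minimizer is unique and
\begin{equation}\label{eq:key}
\tfrac12\,u^e(t)^2=\dot V^e(t)+\varphi_e(\rho_e(t)).
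\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Argue backward from $e_5$ to $e_1$. The expression in braces in \eqref{eq:V} is a continuous function of $(\rho,t,\tau)$ with values in $]-\infty,+\infty]$. Since $I_e$ is a fixed compact set, the minimum is attained and is continuous in $(\rho,t)$. The choice $\tau=\infty$ gives $V^e\le B$. Hence a minimizer satisfies $\tau>t$, and all the terms of its cost are nonnegative. The first of them equals $\ell_eu^e/2$, so $u^e/\ell_e\le K$.

(ii) Put $U(t)=V^e(t)+\int_0^t\varphi_e(\rho_e(s))\,ds$. By \eqref{eq:cost} and \eqref{eq:V},
\[
U(t)=\min_{\tau\in I_e}\Big\{\frac{\ell_e^2}{2(\tau-t)^+}+g(\tau)\Big\},
\]
where $g$ does not depend on $t$. Each function in braces is nondecreasing in $t$. So $U$ is nondecreasing, and by Lebesgue's theorem it is differentiable at a.e.\ $t\in\,]0,T[$. Let $\tau$ be any minimizer at such a $t$. The function
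\[
s\mapsto\frac{\ell_e^2}{2(\tau-s)}+g(\tau)-U(s)
\]
is nonnegative near $t$ and vanishes at $t$, so its derivative at $t$ is zero. Thus $\dot U(t)=\ell_e^2/(2(\tau-t)^2)$, also when $\tau=\infty$. This is \eqref{eq:key}, and it determines $\tau$ because $\tau>t$.
\end{proof}

Next we simplify the path costs. By \eqref{eq:V}, an agent who enters $j\in\{e_4,e_5\}$ at time $s$ pays $V^j(s)$ on it. One who enters $e_3$ at time $s$ pays $V^{e_3}(s)$ on $e_3$ and $e_5$ together, since $e_5$ is the only link after $e_3$. Hence, if $e$ and $j$ are the first two links of $p$, then \eqref{eq:path} becomes
\begin{equation}\label{eq:short}
J^p(t)=J_e\big(t,\tau_e(t)\big)+V^j\big(\tau_e(t)\big).
\end{equation}
In particular, ties on the later links do not affect $J^p$.

By Lemma~\ref{lem:V} and \eqref{eq:short}, the functions $u^e$ and $J^p$ are bounded and measurable. Up to null sets, they do not depend on the choice of the minimizers.

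\section{EXISTENCE OF A MEAN FIELD EQUILIBRIUM}\label{sec:ex}

Assume (H1)--(H3) and (S). Given $\rho\in\mc C$, take optimal exit times, compute $f$ and $z$ by \eqref{eq:flow} and \eqref{eq:zint}, and set
\begin{equation}\label{eq:psi}
\psi(\rho)(t)=\int_0^tH\big(f(s),z(s)\big)\,ds .
\end{equation}
By the last paragraph of Section~\ref{sec:model}, $\psi:\mc C\to\mc C$ is single valued.

\begin{Definition}\label{def:eq}
A \emph{MF equilibrium} is a mass $\rho\in\mc C$ with $\rho=\psi(\rho)$.
\end{Definition}

Schauder's theorem \cite{Sch} states that a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. We check its hypotheses in two steps.

\medskip
\noindent\emph{Step 1: Continuity.}

\begin{Lemma}\label{lem:cont}
Assume (H1)--(H3) and let $\rho^n\to\rho$ in $\mc C$. Mark by $n$ the quantities generated by $\rho^n$.
\begin{itemize}
\item[(i)] $f^n\to f$ a.e.\ with a uniform bound, and $z^n(t)\to z(t)$ for all $t$.
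\item[(ii)] If (S) holds, then $\psi(\rho^n)\to\psi(\rho)$ in $\mc C$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Fix $t$ at which the minimizer for $\rho$ is unique on every link. By the continuity in Lemma~\ref{lem:V}(i), every limit point of $\tau^n_e(t)$ in the compact set $I_e$ is a minimizer for $\rho$. Hence $\tau^n_e(t)\to\tau_e(t)$. Then $f^n(t)\to f(t)$ by \eqref{eq:flow}, with $|f^n_e|\le K|\rho^n_e|$, and $\pi^n(t)\to\pi(t)$ by \eqref{eq:short}. Since this holds for a.e.\ $t$, dominated convergence in \eqref{eq:zint} gives the claim on $z^n$.

(ii) By (i) and dominated convergence in \eqref{eq:psi}, it is enough to show that $G_e(z^n(t))\to G_e(z(t))$ for all $t$. This is clear if $Y_e>0$ at $z(t)$. To cover the case $Y_e=0$, we show that $z_p(t)=0$ implies $z^n_p(t)=0$ for every $n$.

Fix $n$. The components of $\pi$ are bounded away from zero on $[0,T]$. For small $c>0$, so are those of the probability vector $\tilde\pi=\pi+c(\pi-\pi^n)$. Thus $\tilde\pi$ is generated by the bounded costs $-\beta^{-1}\log\tilde\pi_p$. The corresponding solution \eqref{eq:zint} is $z+c(z-z^n)$, which is nonnegative by (S). Therefore $0\le cz^n_p\le(1+c)z_p$, which proves the implication.
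\end{proof}

\medskip
\noindent\emph{Step 2: An invariant set.}

Let $\|\cdot\|$ be the $\ell^1$ norm of $\RR^5$, and let $R$ solve $\dot R=\Lambda+2KR$ with $R(0)=0$. Let $X$ be the set of all $\rho\in\mc C$ such that $\rho(0)=0$ and
\[
\|\rho(t)-\rho(s)\|\le R(t)-R(s)\quad\text{for }0\le s\le t\le T.
\]
This set is nonempty and convex, and it is compact by the Arzel\`a--Ascoli theorem. The fractions $G_e$ are nonnegative and sum to one at each node other than $d$, so for $\rho\in X$
\[
\|H(f,z)\|\le\Lambda+2\|f\|\le\Lambda+2KR=\dot R .
\]
Integrating, we get $\psi(X)\subseteq X$.

\begin{Theorem}\label{th:main}
Assume (H1)--(H3) and the convention (S). Then the five-link model has a MF equilibrium $\rho$. It satisfies
\begin{equation}\label{eq:bounds}
0\le\rho_e\le M,\quad 0\le f_e\le KM,\quad|\dot\rho_e|\le\Lambda+KM .
\end{equation}
\end{Theorem}

\begin{proof}
By Steps 1 and 2 and Schauder's theorem, $\psi$ has a fixed point $\rho\in X$.

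To get \eqref{eq:bounds}, take the links in the order $e_1,\dots,e_5$. The inflow of each involves only $\lambda$ and the outflows of earlier links. Inductively, $\dot\rho_e+(u^e/\ell_e)\rho_e\ge0$ and $\rho_e(0)=0$, whence $\rho_e\ge0$. Summing \eqref{eq:H} gives $\sum_e\dot\rho_e=\lambda-f_{e_4}-f_{e_5}\le\lambda$. So $\|\rho\|\le M$ and $\|f\|\le KM$, and the last bound follows from \eqref{eq:H}.
\end{proof}

\begin{Remark}\label{rem:same}
Theorem~\ref{th:main} gives Theorem~2 of \cite{BMP19}. An equilibrium is there allowed to split the agents among several optimal controls, and ours is one with split fractions in $\{0,1\}$. By \eqref{eq:bounds}, its Lipschitz constant is bounded in terms of the data, and the capacities are respected as soon as $\rho_{\max}\ge M$ and $C_e\ge KM$ (compare \cite[Assumption~1.4]{BMP21}). One may instead grant, as \cite{BMP19} does, that $\psi$ preserves the set of masses with values in $[0,\rho_{\max}]$ and a given Lipschitz bound. Then Step~2 can be omitted, and Schauder's theorem gives an equilibrium in that set.
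\end{Remark}

\section{PREFERENCES OF ARBITRARY SIGN}\label{sec:sign}

Without (S), the vector $z(t)$ may leave the domain of $G$, so the model has to be extended. We replace $G(z(t))$ by $G(\lambda(t)|z(t)|)$, with the absolute value taken componentwise. This changes nothing when $z(t)\in\mc S_{\lambda(t)}$. Let $N_e$ be the set of times at which $\lambda(t)>0$ and $z_p(t)=0$ for all paths $p$ through $\nu_e$.

\begin{Theorem}\label{th:sign}
Assume only (H1)--(H3). There are a mass $\rho$ and measurable fractions $\gamma_e\ge0$, summing to one at each node other than $d$, such that:
\begin{itemize}
\item[(i)] $\rho=\psi(\rho)$ holds with $\gamma_e$ in place of $G_e(z)$ in \eqref{eq:H}, and $\rho$ satisfies \eqref{eq:bounds};
\item[(ii)] $\gamma_e=G_e(\lambda|z|)$ a.e.\ outside $N_e$.
\end{itemize}
If the set $\{t:\dot\lambda(t)=-\lambda(t)<0\}$ is null, then so is each $N_e$, and $\rho$ is an exact equilibrium of the extended model.
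\end{Theorem}

\begin{proof}
Let $\mathbf 1=(1,1,1)$. For fixed $t$ and $n\ge1$, the map $z\mapsto G(\lambda(t)(|z|+\mathbf 1/n))$ is continuous on $\RR^3$. With it in place of $G$, Lemma~\ref{lem:cont}(i), Step~2 and Schauder's theorem give a fixed point $\rho^n\in X$. Let $\gamma^n(t)$ be its fractions.

Along a subsequence, $\rho^n\to\rho$ in $X$ and $\gamma^n\to\gamma$ weakly$^*$ in $L^\infty$. The limit $\gamma$ is again a vector of fractions. By Lemma~\ref{lem:cont}(i), $f^n\to f$ in $L^1$, so we can pass to the limit in \eqref{eq:psi}. The bounds \eqref{eq:bounds} follow as before, which proves (i). Outside $N_e$, either $\lambda(t)=0$ or $G_e$ is continuous at $\lambda(t)|z(t)|$. In both cases $\gamma^n_e(t)\to G_e(\lambda(t)|z(t)|)$, which proves (ii).

Finally, by \eqref{eq:zint}, $\mathrm e^{\eta t}z_p(t)$ is strictly monotone near each time at which $\lambda+\dot\lambda\ne0$. So $z_p$ has at most countably many zeros among such times, and the last claim follows.
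\end{proof}

If (S) fails and also $\dot\lambda=-\lambda<0$ on a set of positive measure, we do not claim that the split on $N_e$ is the uniform one.

\section{CONCLUSIONS}\label{sec:concl}

In the five-link model of \cite{BMP19}, with its conventions on preferences and capacities, an equilibrium comes from one application of Schauder's theorem. The reason is identity \eqref{eq:key}: ties between optimal speeds, which the approximation scheme was designed to handle, occur only on a null set of times. Lemma~\ref{lem:V} holds with the same proof on any finite acyclic network. Formula \eqref{eq:short} uses the fact that no path meets a branching node after its second link, so larger networks would need an additional argument at that point.

\end{document}
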